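# On Learning Continuous Pairwise Markov Random Fields with Hidden Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pairwise Markov random fields (MRFs) with quadratic energy on a cube when most variables are never observed. The class contains the continuous Ising model and Gaussian graphical models truncated to a box. For every connected graph and almost every choice of parameters, we prove that the law of *one* variable determines the whole model: the number of variables, the graph and all parameters. A local form of this theorem gives a learning algorithm. If degrees are bounded, every variable is within bounded distance of one of $p$ observed variables, and an explicit nondegeneracy condition holds, then the entire network is recovered from $O(\log p)$ samples in nearly quadratic time. This holds at any temperature, for interactions of any sign, and for hidden subgraphs with short cycles and unbounded components. The constants come from a compactness argument and are not explicit. When hidden components have bounded size, we attain the optimal rate $\sqrt{\log p/n}$. Finally, we show that every box-truncated Gaussian is faithful to its graph.

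## 1 Introduction

### 1.1 Background

Fully observed sparse MRFs on $p$ variables can be learned from $O(\log p)$ samples in nearly quadratic time. This was first shown for discrete variables [4, 15, 23]. Shah, Shah and Wornell (2021) [19] proved it for bounded continuous variables, with the continuous Ising model as their leading example.

With hidden variables, much less is possible in the classical families. Hiding a leaf of a binary or Gaussian model merely changes the node potential of its neighbor, so no amount of data reveals the leaf. Learning even the law of the observed variables is computationally hard in the binary case [2, 5]. Known positive results therefore restrict the hidden structure, or recover only a description of the observed variables (Table 1).

**Table 1.** Learning undirected models with hidden variables.

| Work | Variables | Main conditions | What is recovered |
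|---|---|---|---|
| Chandrasekaran et al. [6] | Gaussian | Few hidden variables, incoherence | Observed subgraph and a low-rank term |
| Anandkumar and Valluvan [1] | Discrete | Locally tree-like graph, correlation decay | The graph |
| Bresler et al. [5] | Binary | Ferromagnetism, bounded Markov blankets | MRF of the observed variables |
| Bresler and Buhai [3] | Binary | One sparse hidden layer | MRF of the observed variables |
| Shah et al. [18] | Bounded continuous | Hidden effects of small metric entropy | Observed interactions, unit-level fields |
| **This work** | Bounded continuous | Bounded distance to an observed variable, nondegeneracy | All hidden variables, edges and parameters |

This paper asks whether the continuous models of [19] suffer from the same obstruction. They do not, and the reason is the bounded range of the variables, which enters [19] as a technical assumption. The corners of the cube leave singularities in a transform of each marginal density, and the hidden network can be read from those singularities.

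### 1.2 Contributions

**Identifiability.** For almost all parameters on any connected graph, the law of a single variable determines the model up to relabeling and sign changes (Theorem 4.1). The competing model may have any size, any connected graph and any parameters. Moreover, the ball of radius $R$ around that variable is determined without any assumption on the distant part of the network (Theorem 4.2). The main tool is a *pivot*. It converts the marginal of one variable into the marginal of a neighbor in a quadratic model with one variable fewer.

**Finite Sample Guarantees.** We recover the full graph and its parameters from $O(\log p)$ samples with $O(p^2\log p)$ operations, using only one- and two-variable moments (Theorem 4.3). Any fixed fraction of the variables, however close to one, may be hidden. When hidden components have bounded size, $O(\alpha^{-2}\log p)$ samples give accuracy $\alpha$ (Theorem 4.4).

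**Faithfulness.** For every box-truncated Gaussian, with no exceptional parameters, one marginal determines the size of its connected component. It follows that every conditional independence is a separation in the graph (Theorem 4.5).

### 1.3 Other related work

**Continuous MRFs.** Smedira et al. [20] give finite-sample bounds for fully observed polynomial exponential families. Shah et al. [18] and Sood and Shah [21] use pairwise exponential families to handle unobserved confounding. They do not reconstruct a graph on the hidden variables.

**Identifiability.** Gordon et al. [12] identify a class of products of experts from a number of observables that grows with the number of parameters. The result closest in spirit to ours is that of Fefferman [11], who recovers a generic sigmoidal neural network from the complex singularities of its output. Our model and mechanism are different.

**Borrowed tools.** Lemma A.1 is the Lawrence–Varchenko cone decomposition [16, 22] of a cube. Reading projected vertices of a polytope from moments is the idea of Gravin et al. [13], who use several directions. Appendix F combines a differential reduction of Gaussian integrals, in the manner of Plackett [17], with the linear independence of iterated integrals [7]. We prove the versions that we use. For untruncated Gaussians, faithfulness can fail through cancellation; see [8] and its references.

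### 1.4 Useful notations

We write $[p]=\{1,\dots,p\}$. The set of vertices within graph distance $R$ of $v$ is $B_R(v)$. A path $\pi=(v_0,\dots,v_j)$ has length $j\ge0$, and is *induced* if only its consecutive vertices are adjacent. Every geodesic is induced. We write $N(\pi)$ for the set of vertices outside $\pi$ with a neighbor on $\pi$, and $\pi^-=(v_0,\dots,v_{j-1})$.

A list of numbers is *$\tau$-separated* if any two entries differ by at least $\tau$. The *signed sums* of a vector $w$ with support $A$ are the $2^{|A|}$ numbers $w\cdot\sigma$ with $\sigma\in\{\pm1\}^A$.

## 2 Problem Formulation

**Pairwise MRF.** A *model* on a finite set $V$ is a density
$$
f(x)\propto e^{H(x)},\qquad H(x)=b\cdot x+\tfrac12x^{T}\Theta x,\qquad x\in[-1,1]^V, \tag{1}
$$
where $\Theta$ is symmetric. We call $b_v$ the *bias* of $v$. The graph $G$ joins $u\ne v$ when $\Theta_{uv}\neq0$. Other bounded intervals reduce to $[-1,1]$ by affine maps.

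A zero diagonal gives the continuous Ising model of [19]. A negative definite $\Theta$ gives a truncated Gaussian. Let $\Omega(G)$ be the set of parameters with graph $G$, and let $\Omega_0(G)$ be the subset with zero diagonal. Each carries its own Lebesgue measure.

**Hidden variables.** Only the variables in $[p]\subseteq V$ are observed, and $|V|$ is unknown. The observed law does not change if we relabel hidden variables, or *flip* one by replacing $x_v$ with $-x_v$. Recovery is always understood up to these operations.

**Problem 2.1** (Identification). Decide whether the law of the observed variables determines $V$, $G$, $b$ and $\Theta$.

**Problem 2.2** (Complete Recovery). From $n$ independent samples of the observed variables, find $V$ and $G$ exactly, and every entry of $b$ and $\Theta$ to within $\alpha$.

**Additional Notations.** The *$R$-core* at a root $v_0$ consists of the vertex set $B_{R+1}(v_0)$, the biases on this set, and all rows of $\Theta$ indexed by $B_R(v_0)$. We normalize it by flipping variables so that every bias other than the root's is nonnegative.

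Let $\pi=(v_0,\dots,v_j)$ be an induced path and let $l\notin\pi$. Put $c^0_l=0$ and $w^0_l=\Theta_{v_0l}$. For $1\le s\le j$, put
$$
c^s_l=\frac{w^{s-1}_l}{\Theta_{v_{s-1}v_s}},\qquad
w^s_l=\Theta_{v_sl}-\Theta_{v_sv_s}c^s_l-\Theta_{v_{s-1}v_s}c^{s-1}_l. \tag{2}
$$
The *effective couplings* and *effective biases* along $\pi$ are
$$
w^\pi_l=w^j_l,\qquad b^\pi_l=b_l-\sum_{s=1}^j b_{v_s}c^s_l. \tag{3}
$$
Note that $c^s_l=0$ unless $l$ has a neighbor among $v_0,\dots,v_{s-1}$. Hence $w^\pi$ is supported on $N(\pi)$.

**Definition 2.1** (Regularity). A model is *$(R,\tau)$-regular at $v_0$* if every induced path $\pi=(v_0,\dots,v_j)$ with $0\le j\le R$ satisfies the following.

- **(R1)** We have $w^\pi_l\ne0$ for every neighbor $l\notin\pi$ of $v_j$, and the signed sums of $w^\pi$ are $\tau$-separated.
- **(R2)** The numbers $\pm b^\pi_l$, for $l\in B_{R+1}(v_0)\setminus\pi$, are $\tau$-separated.

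The model is *$R$-regular at $v_0$* if this holds for some $\tau>0$.

Regularity depends only on the $R$-core. It excludes finitely many numerical coincidences. It does not restrict the temperature, the signs of the interactions or the shape of the graph.

## 3 Algorithm

Suppose every variable is within distance $r\ge1$ of an observed one, and set $R=2r$. The algorithm uses an integer $K$, a number $\varepsilon>0$ and a finite table. Each table entry pairs an $R$-core with a vector of $K$ moments. These objects do not depend on $p$ and are chosen in Appendix D.

**Learning Cores.** For each $i\in[p]$, compute the first $K$ empirical moments of $x_i$. Let $\hat C_i$ be the core of the table entry whose moments are nearest in the maximum norm. For each $j\in[p]\setminus\{i\}$, repeat this with the samples reweighted in proportion to $e^{\varepsilon x_j}$, and call the result $\hat C_{ij}$.

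**Locating Observed Variables.** The reweighting adds $\varepsilon$ to $b_j$ and changes no other parameter. For a non-root vertex $u$ of $\hat C_i$, let $\Delta$ be the nearest non-root bias in $\hat C_{ij}$ minus the bias of $u$. If $|\Delta|>\varepsilon/2$, label $u$ as the observed variable $j$ and record the sign of $\Delta$. Once all labels are assigned, flip the labeled vertices whose recorded sign is negative. The root is labeled $i$.

**Gluing.** The *anchor* of a vertex is the nearest observed vertex, with ties going to the smallest index. From each $\hat C_i$, keep the vertices anchored at $i$, together with their biases and rows. An observed neighbor of a kept vertex is identified by its label. A hidden neighbor with anchor $i'$ is identified with the non-root vertex of $\hat C_{i'}$ whose bias is nearest to its own in absolute value.

**Refining Parameters.** This step is used only in Theorem 4.4. For each $i\in[p]$, maximize the conditional likelihood of $x_i$ given the other observed variables, on the recovered graph, over a small ball around the current estimate.

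## 4 Analysis and Main results

### 4.1 Understanding one marginal: global and local identifiability

The first theorem answers Problem 2.1 already for $p=1$. It and the next theorem are proved in Appendix C.

**Theorem 4.1.** *Let $G$ be a connected graph and $v_0$ a vertex of $G$. The following holds for almost every $(b,\Theta)\in\Omega(G)$, and for almost every $(b,\Theta)\in\Omega_0(G)$.*

*Suppose a model of the form (1), on any connected graph and with any parameters, has a variable with the same law as $x_{v_0}$. Then that model is obtained from $(b,\Theta)$ by relabeling and flipping variables other than $v_0$.*

Bounds that are uniform in $p$ require a version that ignores the distant part of the network.

**Theorem 4.2.** *Suppose two models are $R$-regular at $v_0$ and $\tilde v_0$ respectively, and these two variables have the same law. Then the two $R$-cores coincide up to relabeling.*

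The next proposition, proved in Appendix B, shows that regularity is typical and can be met with a uniform margin on every bounded-degree graph.

**Proposition 4.1.**

*(a) Almost every parameter in $\Omega(G)$, and in $\Omega_0(G)$, is $R$-regular at every vertex for every $R$.*

*(b) Fix $d$, $R$, $0<\theta_{\min}<\theta_{\max}$ and $\zeta>0$. Draw the parameters independently and uniformly subject to the bounds in Condition 4.1(i) below, with either a free or a zero diagonal. There is $\tau>0$ such that, on every graph of maximum degree at most $d$, each vertex is $(R,\tau)$-regular with probability at least $1-\zeta$, and all vertices are so simultaneously with positive probability.*

### 4.2 Finite Sample Guarantees

**Condition 4.1.** The following hold for known constants $d$, $\theta_{\min}$, $\theta_{\max}$, $r$ and $\tau$.

- **(i)** The maximum degree is at most $d$. All entries of $b$ and $\Theta$ are at most $\theta_{\max}$ in absolute value, and $|\Theta_{uv}|\ge\theta_{\min}$ on edges.
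- **(ii)** Every vertex is within distance $r$ of an observed vertex.
- **(iii)** The model is $(2r,\tau)$-regular at every observed vertex.

The following theorem solves Problem 2.2. Its proof is in Appendix D.

**Theorem 4.3.** *Let Condition 4.1 hold and let $\alpha,\delta\in(0,1/2)$. There is a constant $C=C(d,\theta_{\min},\theta_{\max},r,\tau,\alpha)$ with the following property. Given*
$$
n\ge C\log(p/\delta)
$$
*samples, with probability at least $1-\delta$, the algorithm returns $V$ and $G$ exactly and every parameter to within $\alpha$. It uses at most $Cnp^2$ operations.*

The proof shows that $C$ and the table exist but does not bound their size, and we expect them to be very large. The dependence on $\alpha$ can be determined under one further assumption (Appendix E).

**Theorem 4.4.** *Let Condition 4.1 hold, and suppose every connected component of the hidden subgraph has at most $r$ vertices. With the refinement step, the recovery guarantee of Theorem 4.3 holds for*
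$$
n\ge C'\alpha^{-2}\log(p/\delta),
$$
*where $C'=C'(d,\theta_{\min},\theta_{\max},r,\tau)$. The number of operations is $O(np^2)+p\cdot\mathrm{poly}(n)$.*

The order $\alpha^{-2}\log p$ is already necessary for estimating the biases of $p$ independent observed variables.

### 4.3 Connections to faithfulness

Two conclusions need no genericity. They are proved in Appendix F.

**Theorem 4.5.** *Suppose all principal minors of $\Theta$ are nonzero, as they are for every truncated Gaussian.*

*(a) Among such models, the law of $x_v$ determines the number of vertices in the connected component of $v$.*

*(b) For disjoint sets $U,W,S\subseteq V$, the vectors $x_U$ and $x_W$ are conditionally independent given $x_S$ if and only if $S$ separates $U$ from $W$ in $G$.*

### 4.4 Examples

**A. A sparsely observed lattice.** On a square grid, observe the sites whose two coordinates are both multiples of $10$. About $99\%$ of the variables are hidden, and they form one connected component full of short cycles. Theorem 4.3 recovers the grid and its parameters without being told that the graph is a grid.

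**B. Deep Boltzmann machines.** Take $r$ hidden layers, with each unit joined to the layer below and with bounded degrees. Theorem 4.3 recovers all layers. Hidden layers may be wider than the observed layer, and edges within layers are allowed.

**C. Exceptional parameters exist.** Consider the energies
$$
x_0(x_1+x_2)+x_3(x_1-x_2)\qquad\text{and}\qquad x_0(x_1+x_2)+\tfrac12(1+x_3)(x_1-x_2).
$$
The first is invariant under $(x_1,x_2,x_3)\mapsto(x_2,x_1,-x_3)$. Restricting $x_3$ to $[0,1]$ therefore leaves the law of $x_0$ unchanged. Rescaling that interval to $[-1,1]$ gives the second energy. Thus "almost every" cannot be replaced by "every" in Theorem 4.1.

## 5 Conclusion

In a generic bounded continuous MRF with quadratic energy, each marginal encodes the whole network. The encoding is local, so the dependence on $p$ known for fully observed models persists when most variables are hidden.

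Three questions remain open. The first is to bound the constant in Theorem 4.3, in particular its dependence on $r$ and $\tau$. The second is the optimal dependence on $\alpha$ when hidden components are unbounded. The third is whether the results extend to the higher-degree and harmonic statistics of [19]. Our pivot uses the fact that quadratic energies are preserved by linear substitutions.

## Appendix A. Supporting lemmas: the pivot

This appendix shows that the marginal of a variable determines the marginals of certain smaller models.

### A.1 Rooted models

A *rooted model* $M$ consists of a root variable $t$, finite sets $I$ and $O$ of inner and outer variables, a probability measure $\nu$ on $[-1,1]^O$, and an energy of degree at most two,
$$
H(t,x)=\tfrac12at^2+\beta t+t\,w\cdot x+H_0(x).
$$
The linear coefficients $b_l$ of $H_0$ are the biases. The *profile* of $M$ is the entire function
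$$
F_M(t)=\int_{[-1,1]^I}\int e^{H(t,x)}\,\nu(dx_O)\,dx_I .
$$
The law of the root has density proportional to $F_M$ on $[-1,1]$. It therefore determines $F_M$ up to a positive factor.

Let $A$ be the support of $w$. Call $M$ *interior* if $A\subseteq I$. For interior $M$ and $k\in A$, the *pivot* $M^k$ has inner set $I\setminus\{k\}$, the same $O$ and $\nu$, and the energy obtained from $H_0$ by substituting
$$
x_k=t-\sum_{l\ne k}\frac{w_l}{w_k}x_l. \tag{4}
$$

### A.2 Corner decomposition

**Lemma A.1.** *Let $w\in(0,\infty)^A$ with $m=|A|\ge1$, and let $h$ be entire on $\mathbb C^A$. Let $D[h]$ be the density of the image, under $x\mapsto w\cdot x$, of the measure $h(x)\,dx$ on $[-1,1]^A$. There are entire functions $J_\sigma[h]$, and constants $\kappa_\sigma\ne0$ independent of $h$, such that*
$$
D[h](u)=\sum_{\sigma\in\{\pm1\}^A}\mathbf 1\{u>w\cdot\sigma\}\,J_\sigma[h](u)\quad\text{a.e.}, \tag{5}
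$$
$$
J_\sigma[h](u)=\kappa_\sigma h(\sigma)(u-w\cdot\sigma)^{m-1}+O(|u-w\cdot\sigma|^m)\quad\text{as }u\to w\cdot\sigma. \tag{6}
$$
*Moreover, for every $k\in A$ and every $u$,*
$$
\sum_{\sigma:\,\sigma_k=-1}J_\sigma[h](u)=\frac1{w_k}\int_{[-1,1]^{A\setminus k}}h\Big(\frac{u-\sum_{l\ne k}w_lx_l}{w_k},\,x_{A\setminus k}\Big)\,dx_{A\setminus k}. \tag{7}
$$

*Proof.* Almost everywhere, $\mathbf 1\{|x_l|\le1\}=\mathbf 1\{x_l\ge-1\}-\mathbf 1\{x_l\ge1\}$. Multiplying over $l$ writes the cube as a signed sum of the orthants $\{x\ge\sigma\}$, with signs $\prod_l(-\sigma_l)$. Each level set of $w\cdot x$ in such an orthant is a simplex. This gives (5) with
$$
J_\sigma[h](u)=\frac{\prod_l(-\sigma_l)}{\prod_lw_l}\,(u-w\cdot\sigma)^{m-1}\int h\Big(\big(\sigma_l+(u-w\cdot\sigma)z_l/w_l\big)_{l\in A}\Big)\,dz .
$$
The integral is over $\{z\ge0,\ \sum_l z_l=1\}$, with Lebesgue measure in $m-1$ of the coordinates (unit mass if $m=1$). This function is entire and satisfies (6).

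Now sum only over $\sigma$ with $\sigma_k=-1$. The signed orthants add up to the region where $x_k\ge-1$ and $|x_l|\le1$ for all $l\ne k$. On a level set with $u>\|w\|_1$, the constraint on $x_k$ holds automatically. This proves (7) for such $u$. Both sides of (7) are entire, so it holds for all $u$. ∎

### A.3 Pivots are determined by the profile

**Lemma A.2.** *Let $M$ and $\tilde M$ be interior rooted models with $F_M\propto F_{\tilde M}$.*

*(a) We have $a=\tilde a$ and $\beta=\tilde\beta$.*

*(b) Suppose the signed sums of $w$ are distinct. Then there is a unique bijection $k\mapsto\tilde k$ from $A$ to $\tilde A$ with $|w_k|=|\tilde w_{\tilde k}|$, and*
$$
F_{M^k}(u/w_k)\propto F_{\tilde M^{\tilde k}}(u/\tilde w_{\tilde k}).
$$

*(c) If in addition $M^k$ and $\tilde M^{\tilde k}$ are interior, then $(w_k,b_k)=\pm(\tilde w_{\tilde k},\tilde b_{\tilde k})$.*

*Proof.* Let $h(x_A)$ be the integral of $e^{H_0}$ over all variables outside $A$. It is entire, and positive on $\mathbb R^A$. Let $\mu$ be the image of $h\,dx$ on the cube under $x\mapsto w\cdot x$. Then
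$$
F_M(t)=e^{at^2/2}\int e^{t(\beta+u)}\mu(du),
$$
and $\mu$ has support $[-\|w\|_1,\|w\|_1]$. Hence $a=\lim_{t\to\infty}2t^{-2}\log F_M(t)$. By uniqueness of Laplace transforms, the profile then determines the translate of $\mu$ by $\beta$, up to a factor. The midpoint of its support is $\beta$. This proves (a), and shows that $\mu\propto\tilde\mu$.

For (b), note that $\mu$ is a point mass exactly when $A$ is empty. So assume that $A$ and $\tilde A$ are nonempty. Flipping inner variables changes neither $F_M$ nor $F_{M^k}(u/w_k)$, so we may take $w$ and $\tilde w$ positive on their supports. By (5) and (6), the density of $\mu$ vanishes to order exactly $|A|-1$ at the left end of its support. The same holds for $\tilde\mu$, so $|A|=|\tilde A|=:m$.

By (5), the density is piecewise entire. Call $u$ a *breakpoint* if the entire functions that represent the density on the two sides of $u$ differ. Since the signed sums of $w$ are distinct, the difference at $w\cdot\sigma$ is $J_\sigma[h]$, which is nonzero by (6). So there are $2^m$ breakpoints. Each must be a signed sum of $\tilde w$. Hence $\tilde w$ has the same $2^m$ distinct signed sums as $w$.

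The two vectors therefore have the same subset sums. These determine the entries in increasing order: the next entry is the least subset sum that is not a sum of entries already found. This gives the bijection. Under it, $J_\sigma[h]$ and $J_\sigma[\tilde h]$ are proportional, with one factor common to all $\sigma$. The right side of (7) equals $F_{M^k}(u/w_k)/w_k$, which proves (b).

The root of $M^k$ has linear coefficient $b_k$. Apply (a) to the two pivots, after replacing $t$ by $-t$ in one of them if $w_k=-\tilde w_{\tilde k}$. This gives (c). ∎

### A.4 Pivoting along a path

Fix $R$ and a model with root $v_0$. Let $I=B_{R+2}(v_0)\setminus\{v_0\}$ and $O=B_{R+3}(v_0)\setminus B_{R+2}(v_0)$. Keep the monomials of $H$ that contain a variable of $B_{R+2}(v_0)$. The remaining monomials, after integrating out the variables beyond $O$ and normalizing, define a measure $\nu$ on $[-1,1]^O$. The resulting rooted model has the same root law as the original model.

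A *localized model* is a rooted model of this form in which $\nu$ may be any probability measure. If $G$ is connected and $R\ge|V|$, the localized model is the original one.

**Lemma A.3.** *Let $M$ be a localized model and $\pi=(v_0,\dots,v_j)$ an induced path with $j\le R$. One can pivot successively at $v_1,\dots,v_j$. The resulting model $M_\pi$ has the energy obtained from $H$ by substituting*
$$
x_{v_s}=t\,\mathbf 1\{s=j\}-\sum_{l\notin\pi}c^s_lx_l,\qquad 0\le s\le j. \tag{8}
$$
*It has $a=\Theta_{v_jv_j}$, $\beta=b_{v_j}$, root couplings $w^\pi$ and biases $b^\pi$. Both $M_\pi$ and each of its pivots are interior.*

*Proof.* Given (8), the stated coefficients follow by expanding $H$ and comparing with (2) and (3). Here we use that $v_j$ has no neighbor on $\pi$ other than $v_{j-1}$.

We prove (8) by induction, the case $j=0$ being trivial. Since $\pi$ is induced, the coefficients $c^s_{v_j}$ computed along $\pi^-$ all vanish. So $x_{v_j}$ does not occur in the earlier substitutions, and its coupling to the root of $M_{\pi^-}$ is $\Theta_{v_{j-1}v_j}\ne0$. Pivoting at $v_j$ sets the old root to zero and applies (4). By the definition of $c^j$, this gives (8) for $\pi$.

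The substitutions (8), and one further pivot, involve only variables of $B_{R+1}(v_0)$. None of these is adjacent to $O$. So the root never becomes coupled to an outer variable. ∎

## Appendix B. Proof of Proposition 4.1

We prove a stronger statement, which Theorem 4.1 also needs. Regard a model as rooted at $v_0$ with $O=\emptyset$, and consider all models obtained from it by sequences of pivots, including the empty sequence.

In each of them, the bias of a variable $l$ is a linear form in $b$ whose coefficients depend only on $\Theta$. This form is $b_l$ plus a combination of the biases of the pivoted variables. We call these the *bias forms*.

**Lemma B.1.** *Almost every parameter in $\Omega(G)$, and in $\Omega_0(G)$, has the following properties.*

- **(G1)** *After every sequence of pivots, the root couplings have distinct signed sums.*
- **(G2)** *For every induced path $\pi=(v_0,\dots,v_j)$ and every neighbor $l\notin\pi$ of $v_j$, we have $w^\pi_l\ne0$.*
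- **(G3)** *No bias form vanishes at $b$. Two bias forms have the same absolute value at $b$ only if they are equal up to sign as linear forms.*

*Proof.* The sets involved are semialgebraic, hence measurable.

Let $S=\mathrm{diag}(s_v)$ with all $s_v>0$. By (4), pivoting the polynomial $H(Sx)$ gives the pivot of $H$ composed with the same scaling. So after any sequence of pivots with current root $k$, replacing $\Theta$ by $S\Theta S$ replaces each coupling $w_l$ by $s_ks_lw_l$. For fixed $\Theta$, property (G1) therefore fails for $S\Theta S$ only when $s$ lies on one of finitely many hyperplanes.

By Fubini's theorem, there is an $s$ such that $S\Theta S$ satisfies (G1) for almost every $\Theta$. The map $\Theta\mapsto S\Theta S$ is linear and invertible, and it preserves both the graph and a zero diagonal. This proves (G1).

In (G2), $w^\pi_l$ equals $\Theta_{v_jl}$ minus terms that do not involve this entry. So it is nonzero almost everywhere. For fixed $\Theta$, (G3) fails only on finitely many hyperplanes in $b$. ∎

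*Proof of Proposition 4.1.* By Lemma A.3, (G1) and (G2) give (R1) for some $\tau>0$. The forms $b^\pi_l$ for different $l\notin\pi$ are not equal up to sign, so (G3) gives (R2). This proves (a).

For (b), regularity at $v$ depends only on the parameters in $B_{R+1}(v)$, and this ball has finitely many isomorphism types. By (a), the probability that $(R,\tau)$-regularity fails at $v$ tends to zero as $\tau\to0$, uniformly over graphs and vertices. Each failure event is independent of the collection of all others, apart from at most $L$ of them, where $L$ depends only on $d$ and $R$. Choose $\tau$ so that each failure probability is at most $\min\{\zeta,1/(e(L+1))\}$. Under this bound, the Lovász local lemma [9, 10] states that with positive probability no failure occurs. ∎

## Appendix C. Proofs of Theorems 4.1 and 4.2

Lemma A.2 reveals the effective couplings and biases along a path, but only as an unordered list. The task here is to decide which entries belong to variables that have already been seen.

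Throughout, $M$ and $\tilde M$ are localized models with proportional profiles, and $M$ is $R$-regular at its root. All paths start at the root. We flip variables so that all non-root biases are nonnegative. By (R2) for the path of length zero, the non-root biases of $M$ in $B_{R+1}(v_0)$ are positive and distinct.

### C.1 Matching paths

An induced path $\tilde\pi$ of $\tilde M$ *matches* an induced path $\pi$ of $M$ if both of the following hold:

- $F_{M_\pi}\propto F_{\tilde M_{\tilde\pi}}$.
- There is a bijection $\tilde\pi\cup N(\tilde\pi)\to\pi\cup N(\pi)$ that maps $\tilde\pi$ to $\pi$ in order, preserves biases, and preserves every entry of $\tilde\Theta$ with an index on the path.

We identify variables through this bijection.

**Lemma C.1.** *Let $\tilde\pi$ be an induced path of $\tilde M$ of length $j\le R$, with last vertex $v_j$. If $j\ge1$, suppose $\tilde\pi^-$ matches a path $\pi^-$, and put $\pi=(\pi^-,v_j)$. If $j=0$, put $\pi=(v_0)$. Call the variables of $N(\pi^-)\setminus\{v_j\}$ old; there are none if $j=0$.*

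*(a) The path $\pi$ is induced, $F_{M_\pi}\propto F_{\tilde M_{\tilde\pi}}$, and $\Theta_{v_jv_j}=\tilde\Theta_{v_jv_j}$. There is a bijection $k\mapsto\tilde k$ between the supports of $w^\pi$ and $\tilde w^{\tilde\pi}$ with*
$$
(w^\pi_k,b^\pi_k)=\pm(\tilde w^{\tilde\pi}_{\tilde k},\tilde b^{\tilde\pi}_{\tilde k}). \tag{9}
$$

*(b) If $\tilde\pi$ does not match $\pi$, then some old variable $l$ has a partner $z=\tilde l$ that is a neighbor of $v_j$ and is not old. They satisfy*
$$
w^\pi_l\ne0,\qquad \tilde w^{\tilde\pi}_l=0,\qquad \tilde b_z=|b^\pi_l|=|\tilde b^{\tilde\pi}_l|. \tag{10}
$$

We call such a variable $z$ a *clone* of $l$.

*Proof.* For $j\ge1$, the match of the prefixes preserves the entries between $v_j$ and the earlier path vertices. So $\pi$ is induced, and $v_j$ has the same coupling to the root in $M_{\pi^-}$ and in $\tilde M_{\tilde\pi^-}$. Lemma A.2(b) gives $F_{M_\pi}\propto F_{\tilde M_{\tilde\pi}}$. For $j=0$ this is our standing assumption. Lemmas A.2 and A.3 now give the rest of (a), and show that $v_j$ has the same bias in both models.

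For an old variable $l$, the numbers $c^0_l,\dots,c^j_l$ and $b^\pi_l$ are the same in both models, by (2) and (3). For any other off-path variable of either model, the effective bias is the actual bias, and the effective coupling is the actual coupling to $v_j$.

Suppose $\tilde k$ is old. Then (9) gives $b^\pi_k=\pm b^\pi_{\tilde k}$, so (R2) forces $k=\tilde k$ and the plus sign.

Suppose next that $l$ is old and its partner $\tilde l$ is not. Then $\tilde w^{\tilde\pi}_l=0$, since otherwise the previous paragraph would make $l$ its own partner. This gives (10).

If that never happens, then $w^\pi$ and $\tilde w^{\tilde\pi}$ agree on old variables. By (2), so do the rows of $\Theta$ and $\tilde\Theta$ at $v_j$. The remaining off-path neighbors of $v_j$ are paired by (9), with the plus sign because $b_k>0$ and $\tilde b_{\tilde k}\ge0$. This extends the bijection, so $\tilde\pi$ matches $\pi$. ∎

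### C.2 Proof of Theorem 4.2

We prove the theorem for localized models with arbitrary outer measures, as Appendix D requires.

Suppose $\tilde M$ is also $R$-regular. A clone would give $\tilde b^{\tilde\pi}_z=|\tilde b^{\tilde\pi}_l|$ with $z\ne l$, which violates (R2) for $\tilde M$. By induction and Lemma C.1, every geodesic of $\tilde M$ of length at most $R$ has a match.

The matching bijections send root to root and preserve biases, and the non-root biases in each core are distinct. So they are restrictions of a single map $B_{R+1}(\tilde v_0)\to B_{R+1}(v_0)$. This map sends $B_R(\tilde v_0)$ into $B_R(v_0)$ and preserves the corresponding rows. Exchanging the roles of the two models gives its inverse. ∎

### C.3 Proof of Theorem 4.1

Let $M$ satisfy (G1)–(G3); these properties are unaffected by flips. Let $\tilde M$ be any connected model with the same root law. Take $R$ larger than the sizes of both models, so that there are no outer variables.

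We first show that every geodesic of $\tilde M$ has a match. Suppose not, and let $\tilde\pi$ be a shortest unmatched geodesic, of length $j$. Lemma C.1 gives a path $\pi$, an old variable $l$ and a clone $z$. In particular $j\ge1$.

**Step 1: $c^{j-1}_l$ and $c^j_l$ are not both zero.** Let $v_s$ be the last neighbor of $l$ among $v_0,\dots,v_{j-1}$. By (G2), $c^{s+1}_l\ne0$. For $s<i\le j-1$, equation (2) reads
$$
\Theta_{v_iv_{i+1}}c^{i+1}_l+\Theta_{v_iv_i}c^i_l+\Theta_{v_{i-1}v_i}c^{i-1}_l=0 .
$$
If $c^{j-1}_l=c^j_l=0$, running this recurrence backward gives $c^{s+1}_l=0$, a contradiction.

**Step 2: $z$ has no neighbor at distance less than $j$ from the root.** By Step 1, the form $b^\pi_l$ involves both $b_l$ and the bias of a path vertex. By (G3), the number $\tilde b_z=|b^\pi_l|$ is not a non-root bias of $M$. On the other hand, every geodesic of length less than $j$ has a match. So every non-root neighbor of its endpoint carries a non-root bias of $M$.

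**Step 3: the case $c^j_l=0$.** By Step 1, $c^{j-1}_l\ne0$. Hence $l$ has a neighbor among $v_0,\dots,v_{j-2}$, and lies at distance less than $j$ from the root of $\tilde M$. From $\tilde w^{\tilde\pi}_l=0$ and (2),
$$
\tilde\Theta_{v_jl}=\Theta_{v_{j-1}v_j}c^{j-1}_l\ne0 .
$$
A geodesic to $l$ has a match, whose domain thus contains $v_j$. That match preserves biases, so it identifies $l$ and $v_j$ with the same variables of $M$ as before. Therefore $\tilde\Theta_{v_jl}=\Theta_{v_jl}$. By (2), $w^\pi_l=\tilde w^{\tilde\pi}_l$, which contradicts (10).

**Step 4: the case $c^j_l\ne0$.** Pivot $M_\pi$ at $l$, and pivot $\tilde M_{\tilde\pi}$ at $z$. By Lemma A.2(b), the resulting profiles are proportional, possibly after flipping one root. Since $\tilde w^{\tilde\pi}_l=0$, the variable $l$ keeps the bias $b^\pi_l$ in the second pivot. By (8) and (4), its coupling to the new root is
$$
\tilde\Theta_{zl}-\tilde\Theta_{v_jz}\,c^j_l .
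$$
Suppose this coupling is nonzero. Then (G1) and Lemma A.2(c) give a variable $m\notin\pi\cup\{l\}$ of the first pivot whose bias is $\pm b^\pi_l$. The bias form of $m$ involves $b_m$, whereas $b^\pi_l$ does not. This contradicts (G3).

Hence $\tilde\Theta_{zl}=\tilde\Theta_{v_jz}c^j_l\ne0$. By Step 2, $l$ is at distance at least $j$ from the root of $\tilde M$. Since $l$ is old, $\tilde\pi'=(\tilde\pi^-,l)$ is a geodesic. Along it, $z$ has nonzero effective coupling and effective bias $\tilde b_z$. Put $\pi'=(\pi^-,l)$. Lemma C.1(a) gives a variable $m\notin\pi'$ with
$$
|b^{\pi'}_m|=\tilde b_z=|b^\pi_l| .
$$
By (G3), these two forms agree up to sign. The coefficient of $b_{v_j}$ is $0$ or $1$ in $b^{\pi'}_m$, and is $-c^j_l\ne0$ in $b^\pi_l$. So $|c^j_l|=1$, which means $|w^{\pi^-}_l|=|w^{\pi^-}_{v_j}|$. This contradicts (G1).

**Conclusion.** Every geodesic of $\tilde M$ has a match. The non-root biases of $M$ are distinct, so the matching bijections combine into one map $\psi:\tilde V\to V$. It preserves biases, diagonal entries and edge weights. It also maps the neighbors of each vertex bijectively onto the neighbors of its image.

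It follows that the fibers of $\psi$ over adjacent vertices have equal size. The fiber over $v_0$ consists of the root alone, and $G$ is connected. So $\psi$ is a bijection, and the two models coincide. ∎

## Appendix D. Proof of Theorem 4.3

### D.1 Finitely many moments suffice

Put $R=2r$. Two cores are *$\eta$-close* if some bijection preserving the root and the edges changes every parameter by less than $\eta$.

Let $\mathcal K$ be the class of localized models that satisfy Condition 4.1(i) with the bound on biases relaxed to $\theta_{\max}+1$, are $(R,\tau/2)$-regular at the root, and have nonnegative non-root biases. Let $m_k(M)$ denote the $k$-th moment of the root.

**Lemma D.1.** *For every $\eta>0$ there is an integer $K$ with the following property. If $M,\tilde M\in\mathcal K$ satisfy $\max_{k\le K}|m_k(M)-m_k(\tilde M)|\le3/K$, then their cores are $\eta$-close.*

*Proof.* Up to relabeling, only finitely many graphs occur in $\mathcal K$. On each graph, the effective couplings and biases are continuous in the parameters, because edge weights are bounded away from zero. Under (R1), each effective coupling is either zero or at least $\tau/4$ in absolute value. So supports are eventually constant along convergent sequences, and regularity with margin $\tau/2$ is a closed condition. Probability measures on a cube form a compact set under weak convergence. Hence $\mathcal K$ is compact, and each $m_k$ is continuous on it.

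The pairs whose cores are not $\eta$-close form a compact subset of $\mathcal K^2$. By Appendix C.2, the two root laws of such a pair differ. They are supported on $[-1,1]$, so some moment differs. The open sets
$$
\Big\{(M,\tilde M):\ \max_{k\le K}|m_k(M)-m_k(\tilde M)|>3/K\Big\}
$$
increase with $K$ and cover this compact set. So one of them contains it. ∎

### D.2 Correctness of the algorithm

Let $L\ge1$ bound all the numbers $|c^s_l|$ with $s\le R$ under Condition 4.1(i). Set
$$
\varepsilon=\min\{1,\tau/(4L)\},\qquad \eta=\min\{\alpha,\varepsilon/5\},
$$
and take $K$ from Lemma D.1. For the table, choose finitely many models of $\mathcal K$ whose moment vectors come within $1/K$ of that of every model in $\mathcal K$. Store their cores and moment vectors.

**Cores.** Adding $\varepsilon$ to one bias changes each effective bias by at most $L\varepsilon\le\tau/4$. So at every observed vertex, the original model and all reweighted models have localizations in $\mathcal K$, after normalization by flips.

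The variables $x_i^k$, $x_i^ke^{\varepsilon x_j}$ and $e^{\varepsilon x_j}$ are bounded by $e$, and the last is at least $1/e$. Apply Hoeffding's inequality [14] and a union bound. With $O(K^2\log(Kp/\delta))$ samples, all the estimated moments are within $1/K$ of their true values, with probability at least $1-\delta$. The selected table entries are then within $3/K$ of the true moment vectors. By Lemma D.1, every $\hat C_i$ and $\hat C_{ij}$ is $\eta$-close to the corresponding true core. We work on this event.

**Labels.** Let $u$ be a non-root vertex of the core at $i$. If $u\ne j$, the reweighting leaves its bias unchanged, so $|\Delta|\le2\eta<\varepsilon/2$.

If $u=j$, then $|b_j|\ge\tau/2>\varepsilon$, so the normalized bias moves by $\varepsilon\,\mathrm{sign}(b_j)$. The estimated move has the same sign, and its size lies between $0.6\varepsilon$ and $1.4\varepsilon$. Every other non-root bias of $\hat C_{ij}$ is at distance at least $\tau-2\eta\ge3.6\varepsilon$ from the estimated bias of $u$. So the labels and signs of observed variables are correct. Each hidden variable has positive bias in every core that contains it, so its orientation is the same in all of them.

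**Gluing.** If $u\in B_{r+1}(i)$, every path of length at most $r$ from $u$ uses only edges with an endpoint in $B_{2r}(i)$. By Condition 4.1(ii), the labeled core at $i$ therefore determines the anchor of $u$. A vertex anchored at $i$ lies in $B_r(i)$, and its neighbors lie in $B_{r+1}(i)$. So each vertex is kept exactly once, with its full row and with the anchors of all its neighbors.

A hidden neighbor with anchor $i'$ appears in $\hat C_{i'}$, and its two estimated biases differ by at most $2\eta$. The absolute value of every other non-root bias there differs from its estimated bias by at least $\tau-2\eta>2\eta$. So the identification is correct.

The moments take $O(Knp^2)$ operations to compute, and the remaining steps take $O(p^2)$. ∎

## Appendix E. Proof of Theorem 4.4

We show that the conditional Fisher information is nonsingular, using a first-order version of Lemma A.2.

**Lemma E.1.** *Let $M$ be a rooted model with $O=\emptyset$ whose root couplings have distinct signed sums. Let*
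$$
\dot H=\tfrac12\dot at^2+\dot\beta t+t\,\dot w\cdot x+\dot H_0(x)
$$
*have degree at most two, and suppose $\int\dot He^H\,dx=0$ for all $t$. Then $\dot a=0$. If moreover $\dot w$ is supported on $A$, then $\dot\beta=0$ and $\dot w=0$. In that case the same identity holds for each pivot $M^k$, with $\dot H_0$ transformed by (4).*

*Proof.* Dividing the identity by $F_M(t)$ gives $\dot at^2/2=O(|t|)$ as $t\to\infty$. So $\dot a=0$. If $A$ is empty, the same division gives $\dot\beta t+\text{const}=0$, and we are done.

Otherwise, flip variables so that $w$ is positive on $A$, and put $m=|A|$. Let $h$ and $\dot h$ be the integrals of $e^{H_0}$ and $\dot H_0e^{H_0}$ over the variables outside $A$. Let $g(x)=\dot\beta+\dot w\cdot x$. The identity becomes
$$
\int_{[-1,1]^A}e^{t\,w\cdot x}\,(t\,gh+\dot h)\,dx=0 .
$$
Equivalently, $D[gh]'=D[\dot h]$ as distributions. Differentiate $m-1$ more times. By (5) and (6), the right side is then a bounded function. The left side has an atom of mass $(m-1)!\,\kappa_\sigma g(\sigma)h(\sigma)$ at $w\cdot\sigma$. So $g$ vanishes at every corner, and hence $g\equiv0$.

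It follows that $D[\dot h]=0$, so $J_\sigma[\dot h]=0$ for every $\sigma$. Equation (7) for $\dot h$ is now the required identity for $M^k$. ∎

*Proof of Theorem 4.4.* Fix $i\in[p]$. Let $U$ consist of $i$ and all hidden components adjacent to $i$. Let $y$ collect the variables outside $U$ that have a neighbor in $U$; these are all observed. Let $\vartheta$ collect the biases and diagonal entries on $U$ and the weights of all edges meeting $U$. Its dimension is bounded in terms of $d$ and $r$, and every parameter of the model occurs in $\vartheta$ for some $i$.

Given the other observed variables, $x_i$ is the root of the model on $U$ with biases $b_u+\sum_l\Theta_{ul}y_l$. Geodesics from $i$ within $U$ have length at most $r$ and are induced paths of $G$. Since (2) acts on each coordinate separately, (R1) passes to this smaller model.

**Nonsingular information.** Suppose the conditional score in a direction $\dot\vartheta$ vanishes identically, and fix $y$. Let $\dot H$ be the corresponding derivative of the energy. After subtracting a constant from $\dot H$, we have $\int\dot He^H\,dx=0$ for $t\in[-1,1]$, and hence for all $t$.

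Take a geodesic $\pi=(v_0,\dots,v_j)$ in $U$ with $v_0=i$. Assume inductively that $\dot H$ involves none of $v_0,\dots,v_{j-1}$, and that the identity holds for $M_\pi$ with $\dot H$ transformed by (8). The first part of Lemma E.1 gives $\dot\Theta_{v_jv_j}=0$. The transformed root couplings are then $\dot\Theta_{v_jl}$, and by (R1) they are supported within the support of $w^\pi$. The second part of the lemma shows that $\dot H$ does not involve $v_j$, and carries the identity to the next pivot.

Thus $\dot\Theta=0$ on $U\times U$, and $\dot b_u+\sum_l\dot\Theta_{ul}y_l=0$ for all $u\in U$. Since $y$ was arbitrary, $\dot\vartheta=0$.

The conditional Fisher information, averaged over uniform $y$, is therefore positive definite. It is continuous in $\vartheta$, and the admissible $\vartheta$ range over finitely many compact sets. Every single-site conditional density is at least $\frac12e^{-2(d+2)\theta_{\max}}$, so the true density of $y$ is bounded below by a constant. Hence the true information has all eigenvalues at least $\lambda$, where $\lambda>0$ depends only on the constants in Condition 4.1.

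**Error bound.** The first three derivatives of the conditional log-likelihood are uniformly bounded near the admissible parameters. By Hoeffding's inequality, with probability at least $1-\delta/2$, the following hold at the true parameter for every $i$:

- The empirical gradient has norm $O(\sqrt{\log(p/\delta)/n})$.
- The empirical Hessian has all eigenvalues at most $-3\lambda/4$.

The empirical log-likelihood is then $\lambda/2$-strongly concave within some constant distance $2a_0$ of the truth.

Apply Theorem 4.3, with failure probability $\delta/2$, to obtain the graph and an estimate of each $\vartheta$ within Euclidean distance $a_0$. The ball of radius $a_0$ around this estimate contains the truth and lies in the region of strong concavity. So the maximizer over that ball is within $O(\sqrt{\log(p/\delta)/n})$ of the truth.

Each of the $p$ problems is smooth and strongly concave, has bounded dimension, and involves only integrals of bounded dimension. Each can therefore be solved to accuracy $1/n$ in $\mathrm{poly}(n)$ operations. ∎

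## Appendix F. Proof of Theorem 4.5

### F.1 Iterated integrals

A *letter* is a real polynomial of degree exactly two with zero constant term. For a word $\omega=(a_1,\dots,a_k)$ of letters, define
$$
T_\emptyset=1,\qquad T_\omega(t)=\int_0^te^{a_1(s)}\,T_{(a_2,\dots,a_k)}(s)\,ds .
$$

**Lemma F.1.** *The functions $e^qT_\omega$, where $q$ ranges over real polynomials with $q(0)=0$ and $\omega$ ranges over words, are linearly independent over the rational functions.*

*Proof.* Among nontrivial relations, minimize the largest word length $k$, and then the number of terms of length $k$. Divide through so that one of these terms is exactly $T_{\omega_0}$.

Differentiating gives a relation with fewer terms of length $k$, so all its coefficients vanish. Each original term $\rho e^qT_\omega$ of length $k$ thus satisfies $\rho'+q'\rho=0$. This forces $q=0$ and $\rho$ constant. If $k=0$, the relation reads $1=0$, which is absurd.

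If $k\ge1$, write $\omega_0=(a,\omega')$, and let $\rho$ be the coefficient of $e^aT_{\omega'}$ in the original relation. The coefficient of this function in the derivative is $1+\rho'+a'\rho$, and it must vanish. A pole of $\rho$ would give a pole of higher order in $\rho'$. A nonzero polynomial $\rho$ would give an expression of degree $\deg\rho+1$. The choice $\rho=0$ gives $1$. Each case is a contradiction. ∎

The *depth* of a combination of these functions is the greatest length of a word that occurs in it. By Lemma F.1, it is well defined.

### F.2 The depth of a marginal

Let the component of $v$ be $\{v\}\cup Y$, and write $t=x_v$. We show that the profile of $x_v$ has depth $|Y|$, which proves (a).

For $S\subseteq Y$ and $\sigma\in\{\pm1\}^{Y\setminus S}$, the function $x_S\mapsto H(t,x_S,\sigma)$ has a unique critical point $\xi(t)=\xi(0)+tg^S$. Here $g^S=-\Theta_{SS}^{-1}\Theta_{Sv}$ does not depend on $\sigma$. Let $q_{S,\sigma}(t)$ be the critical value, and put
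$$
\Phi_{S,\sigma}(t)=e^{-q_{S,\sigma}(t)}\int_{[-1,1]^S}e^{H}\,dx_S=\int_{[-1,1]^S}e^{\frac12(x-\xi(t))^T\Theta_{SS}(x-\xi(t))}\,dx .
$$
The profile is proportional to $e^{q_Y}\Phi_Y$, and $\Phi_{\emptyset,\sigma}=1$. Differentiating in $t$ turns the integrand into $-\sum_kg^S_k\partial_k$ applied to itself. Integrating the $k$-th term over $x_k$ gives
$$
\Phi_{S,\sigma}'(t)=-\sum_{k\in S}\ \sum_{\sigma_k=\pm1}\sigma_k\,g^S_k\,\exp\Big(\frac{(\sigma_k-\xi_k(t))^2}{2(\Theta_{SS}^{-1})_{kk}}\Big)\,\Phi_{S\setminus k,(\sigma,\sigma_k)}(t). \tag{11}
$$
The denominator is nonzero because it is twice a ratio of principal minors. When $g^S_k\ne0$, the exponent is a constant plus a letter. The *center* of that letter, meaning its critical point, is $(\sigma_k-\xi_k(0))/g^S_k$.

Iterating (11) shows that the depth is at most $|Y|$. Words of length $|Y|$ arise from a sign vector $\sigma\in\{\pm1\}^Y$ together with an *admissible* order of removing the vertices of $Y$, meaning one with $g^S_k\ne0$ at each step. The coefficient of such a contribution is a positive multiple of $\prod_k(-\sigma_kg^S_k)$, where $S$ is the set remaining just before $k$ is removed.

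**An admissible order exists.** Suppose $S\ne\emptyset$ and the subgraph on $S\cup\{v\}$ is connected. Then $g^S\ne0$. Among the $k\in S$ with $g^S_k\ne0$, choose one farthest from $v$ in this subgraph.

Suppose that removing $k$ cut off a nonempty set $Z$ from $v$. Every vertex of $Z$ is farther from $v$ than $k$ is, so $g^S$ vanishes on $Z$. At a neighbor $l\in Z$ of $k$, the equation $\Theta_{SS}g^S+\Theta_{Sv}=0$ would then read $\Theta_{lk}g^S_k=0$, which is false. So removing $k$ preserves connectivity, and we continue by induction.

**The longest words do not all cancel.** Choose an admissible order and a sign vector for which the sequence of centers is lexicographically largest. Then $\sigma_kg^S_k>0$ at every step. Otherwise, reversing $\sigma_k$ would keep the earlier centers and increase the current one.

Any other choice that produces the same word has the same centers, so it too is lexicographically largest. All contributions to this word therefore have sign $(-1)^{|Y|}$. The word occurs, and the depth is $|Y|$.

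### F.3 Faithfulness

Separation implies conditional independence by the global Markov property. Conversely, suppose $u\in U$ and $v\in W$ are joined by a path that avoids $S$.

Given any value of $x_S$, the remaining variables follow a model whose principal minors are nonzero, and in which $u$ and $v$ lie in the same component. Conditioning also on any value of $x_u$ strictly shrinks the component of $v$. By (a), this changes the law of $x_v$. Hence $x_u$ and $x_v$ are conditionally dependent given $x_S$, which proves (b). ∎
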